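\documentclass[11pt]{article}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathbf{M}}
\newcommand{\tR}{\widetilde{R}}
\newcommand{\tG}{\widetilde{\Gamma}}

\begin{document}

\title{Asymptotic Capacity of Two-Dimensional Seafloor Optical Wireless
Networks under Optimal Relay Placement and Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\allowdisplaybreaks

\begin{abstract}
Optical wireless links can carry sensor data along the seafloor at high
rates, but only over short distances. This paper determines how many
relays are needed to bring uniform traffic from a large planar field to
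one sink when placement and multipath routing are both free. In our
model, links do not interfere and their rate is a convex, rapidly
decreasing function of distance. Each relay has $\Delta$ transmitters
and collects traffic within a fixed radius; receivers are unlimited, and
relays may share a location. As the area $L^2$ grows, the minimum number
of relays has the order of a sum of four terms, for arbitrary traffic
density and arbitrary $\Delta$. It is asymptotically equal to this sum
if $\Delta$ or the number of relays per unit area tends to infinity.
Three of the terms are explicit. The fourth is explicit up to a
universal constant that lies between $0.5$ and $0.642$. In particular,
at a fixed relay density above the covering density and with enough
transmitters, the optimal throughput per unit area decays only as
$1/\log^2L$, whereas a regular grid achieves $O(1/L^2)$. We also
determine the order of the cost of tolerating node failures.
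\end{abstract}

\section{Introduction}

Monitoring of the deep sea requires a network that moves large volumes
of data from seafloor sensors to a cabled sink. Inoue, Kodama, and
Kimura \cite{IKK} proposed the \textit{seafloor optical wireless network
(SOWN)} for this purpose. It consists of anchored relays joined by
optical links, whose rate $R(d)$ decreases quickly with the distance
$d$. For a line of relays, each forwarding to its neighbor, they found
the placement that maximizes the stability region.

\subsubsection*{Motivation}
Most monitored fields are two-dimensional. The planar design in
\cite{IKK} is a product grid with one fixed routing rule, and flexible
topologies, more elaborate routing, and failures are left there as
future work. The grid is restrictive: all relayed traffic reaches the
sink over two links, so the total relayed throughput never exceeds
$2R(0)$, however many relays are deployed. The underlying question is
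therefore how much traffic a planar SOWN can carry under the
\textit{best} placement and routing.

The answer depends on a feature of narrow beams. Two groups of $k$
relays can be joined by $k^2$ links, provided that each relay has enough
transmitters. A flow $m$ then needs only about $\sqrt m$ relays per unit
length, so merging flows is rewarded. In the plane, the square root is
exactly the exponent at which every length scale of a collection network
costs the same.

\subsubsection*{Contributions}
Let $N^*$ be the least number of relays that can collect traffic of
density $q$ from a field of area $L^2$ and fixed shape. Each relay has
$\Delta$ transmitters and an access radius $r$. Links do not interfere,
$R$ is convex and decays rapidly, and the full model is given in Section
\ref{sec:model}. Our main result, Theorem \ref{thm:main}, is that as
$L\to\infty$,
\begin{equation}
N^*\sim
\frac{2L^2}{\sqrt{27}\,r^2}
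+\kappa\sqrt{\frac q\Gamma}\,L^2\log L
+\frac{\bar d\,qL^3}{\Delta\Lambda}
+\frac{qL^2}{R(0)}.
\label{eq:law}
\end{equation}
Here $\Gamma=\int_0^\infty tR(t)\,\dd t$, $\Lambda=\max_t tR(t)$, and
$\bar dL$ is the mean distance to the sink. The constant $\kappa$ does
not depend on the channel or the field, and $1/2\le\kappa<0.642$. The
parameters $q$ and $\Delta$ may vary with $L$ in any way, as long as
$\Delta\to\infty$ or $N^*/L^2\to\infty$. Without this condition, the two
sides of (\ref{eq:law}) still have the same order.

Inverting (\ref{eq:law}) gives the throughput limit. At a fixed relay
density above the covering density, and for $\Delta\to\infty$, it has
order $\Delta/L$ until $\Delta$ reaches $L/\log^2L$. Beyond that point
it has order $1/\log^2L$. We obtain the leading term on both sides of
this threshold. We also show that $\sigma$ arbitrary node failures can
be tolerated at no first-order cost when $\sigma=o(N^*/L^2)$, if links
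can be redirected to spare relays.

The main difficulty is the converse for the second term. Link capacities
are quadratic in the distribution of relays, so one must rule out every
irregular clustering. We first prove a sharp inequality showing that, on
a line, convexity of $R$ prevents clustering from helping. We then
convert an arbitrary planar multipath network into a network of line
segments while preserving this constant.

\subsubsection*{Organization}
Section \ref{sec:related} reviews earlier work, and Section
\ref{sec:model} defines the model. Section \ref{sec:main} presents the
main theorem. Section \ref{sec:consequences} derives throughput limits
and treats failures, and Section \ref{sec:conclusions} concludes. The
longer proofs are in the appendices.

\section{Related works}
\label{sec:related}

The study of capacity scaling began with Gupta and Kumar \cite{GK}, and
Marco et al.\ \cite{Marco} showed that the sink is the bottleneck for
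many-to-one traffic. Peraki and Servetto \cite{PS} studied random
networks with one or many narrow beams per node. Our link model is close
to theirs, and the quadratic growth of cuts with node density appears in
their work. Li et al.\ \cite{Li} recently studied capacity under random
node failures. These works do not optimize relay positions under a
distance-dependent link rate.

On the placement side, Efrat et al.\ \cite{Efrat} gave approximation
algorithms for connecting sensors with few relays, without rate
constraints. Dogan et al.\ \cite{Dogan} found the optimal placement of
two directional relays between one source and one destination, under a
condition on their distance. They used the fact that projection onto a
line can only increase link rates, which we also use. To our knowledge,
the capacity of a planar SOWN under free placement and routing was not
previously known, even in order of magnitude.

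Networks whose cost per unit length is concave in the flow were
introduced by Gilbert \cite{Gilbert} and are now studied as branched
transport \cite{BCM}. It is well known that the exponent $1/2$ is
critical in the plane, and the resulting order $L^2\log L$ appears in
the theory of optimal channel networks \cite{OCN}. Trees whose links
widen toward the root are also familiar as fat-trees \cite{Leiserson}.
What is new here is the exact asymptotic relation between such networks
and relay placement. Our proofs use the contact-set argument of
Alexandrov, Bakelman, and Pucci, the blow-up method of Fonseca and
M\"uller \cite{FM}, and results on functions of bounded variation
\cite{AFP,BCG}.

\section{Model}
\label{sec:model}

Logarithms are natural, and $x_+:=\max(x,0)$. Fix a compact set
$\Omega\subset\mathbb R^2$ of area one whose boundary has area zero. The
monitored field is $\Omega_L:=L\Omega$, and it generates traffic at rate
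$q>0$ per unit area. The sink is node $0$, at $x_0=0$. The relays
$1,\ldots,N$ are at arbitrary points $x_1,\ldots,x_N\in\mathbb R^2$. As
in \cite{IKK}, these points may coincide.

Traffic enters the network at nodes within a fixed distance $r>0$.
Formally, measurable functions $\alpha_i:\Omega_L\to[0,1]$ satisfy
$\sum_{i=0}^N\alpha_i=1$, and $\alpha_i(x)=0$ when $|x-x_i|>r$. The
external load of node $i$ is $\rho_i:=q\int\alpha_i$. Some such radius
is needed, since otherwise the sink could collect everything itself.

Each ordered pair of nodes may be joined by one link, and a relay may
transmit on at most $\Delta\in\{1,2,\ldots,\infty\}$ links. The number
of incoming links is not restricted. The case $\Delta=1$ corresponds to
forwarding along a tree.

\begin{definition}
A placement \emph{supports} $q$ if there are functions $\alpha_i$ as
above and link flows $f_{ij}$ ($i\ge1$, $j\ge0$, $j\ne i$) such that,
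for every relay $i$,
\[
0\le f_{ij}\le R(|x_i-x_j|),\qquad
\#\{j:f_{ij}>0\}\le\Delta,\qquad
\sum_jf_{ij}=\rho_i+\sum_{j\ge1}f_{ji}.
\]
We write $N^*=N^*(L,q,\Delta)$ for the least $N$ for which some
placement supports $q$. The \emph{throughput limit} with $N$ relays is
$q_{\sup}^*:=\sup\{q:N^*(L,q,\Delta)\le N\}$.
\end{definition}

As in \cite{IKK}, the non-strict inequalities describe the closure of
the stability region.

\begin{assumption}\label{ass:R}
The function $R:[0,\infty)\to(0,\infty)$ is strictly decreasing,
continuously differentiable, and convex, and
$\int_0^\infty t^2\sqrt{R(t)}\,\dd t<\infty$.
\end{assumption}

This is the assumption of \cite{IKK} with an added tail condition. It
holds for the optical rate functions of that paper, which decay
exponentially. Throughout, $R$, $r$, and $\Omega$ are fixed, Assumption
\ref{ass:R} is in force, and
\[
\Gamma:=\int_0^\infty tR(t)\,\dd t,\quad
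\Lambda:=\max_{t\ge0}tR(t)=t_*R(t_*),\quad
\bar d:=\int_\Omega|x|\,\dd x,\quad
\nu_0:=\frac{2}{\sqrt{27}\,r^2}.
\]
The number $\nu_0$ is the density of the hexagonal covering by discs of
radius $r$.

\begin{remark}
The model ignores interference and the physical size of a relay, and our
constructions put many relays at the same point. The lower bounds on
$N^*$ remain valid under any further restriction, such as a minimum
spacing, a limit on receivers, or the nearest-node access rule of
\cite{IKK}.
\end{remark}

\section{Asymptotically optimal relay placement}
\label{sec:main}

We first identify the cost of carrying a flow along a line. Relays
spread evenly with density $\lambda$ give each cut a capacity of
$\lambda^2\int_0^\infty\!\int_0^\infty R(x+y)\,\dd x\,\dd y
=\Gamma\lambda^2$. The next lemma shows that no other arrangement does
better.

\begin{lemma}\label{lem:line}
Let finitely many points $a\in\mathbb R$ have weights $k_a>0$ with sum
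$W$, and put $c(t):=\sum_{a<t<b}k_ak_bR(b-a)$. If $c(t)\ge m>0$ on a set
of Lebesgue measure $\ell$, then $W\ge\ell\sqrt{m/\Gamma}$.
\end{lemma}

\begin{proof}
Fix $\lambda>0$ and let $\Phi(t):=\sum_ak_a(t-a)_+-\lambda t^2/2$. For
each $p\in\mathbb R$, the function $\Phi(t)-pt$ attains its maximum. Let
$\mathcal K$ be the set of all maximizers, over all $p$. Since $\Phi'$
jumps upward at each $a$, no $a$ belongs to $\mathcal K$, and
$\Phi'(\mathcal K)=\mathbb R$.

Let $I=[-Y,Y]$ contain all the points $a$. We have $\Phi'>\lambda Y$ to
the left of $I$ and $\Phi'<W-\lambda Y$ to its right. Hence
$\Phi'(\mathcal K\cap I)$ contains $[W-\lambda Y,\lambda Y]$. As $\Phi'$
is piecewise affine with slope $-\lambda$, we get
$\lambda|\mathcal K\cap I|\ge2\lambda Y-W$. Letting $Y\to\infty$ gives
$|\mathbb R\setminus\mathcal K|\le W/\lambda$.

For $t\in\mathcal K$ and $s>0$, the inequalities
$\Phi(t\pm s)\le\Phi(t)\pm s\Phi'(t)$ read
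\[
\sum_{b>t}k_b\bigl(s-(b-t)\bigr)_+\le\frac{\lambda s^2}2,\qquad
\sum_{a<t}k_a\bigl(s-(t-a)\bigr)_+\le\frac{\lambda s^2}2.
\]
A convex function $g$ that decreases to zero is a positive mixture of
the functions $x\mapsto(s-x)_+$. Therefore both $\sum_{b>t}k_bg(b-t)$
and $\sum_{a<t}k_ag(t-a)$ are at most $\lambda\int_0^\infty g$. Apply
this first to $g(x)=R(x+y)$ and then to
$g(y)=\int_0^\infty R(x+y)\,\dd x$. We obtain $c(t)\le\Gamma\lambda^2$
on $\mathcal K$. Thus $\ell\le W/\lambda$ for every
$\lambda<\sqrt{m/\Gamma}$.
\end{proof}

\begin{remark}
Convexity cannot be dropped. If $R$ is the indicator of $[0,1]$, groups
of $\lambda$ relays at the integers give cuts of capacity $\lambda^2$,
while $\Gamma\lambda^2=\lambda^2/2$.
\end{remark}

We next describe the large-scale geometry. A \textit{polygonal flow} $T$
is a finite sum of oriented segments with real multiplicities. After
subdividing and combining overlaps, it is a plane graph whose edges $e$
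have lengths $|e|$ and multiplicities $m_e>0$. Its divergence at a
vertex is the outflow minus the inflow. For a nondecreasing concave
function $\tau$ with $\tau(0)=0$, put
\[
\M_\tau(T):=\sum_e|e|\,\tau(m_e),\qquad
\M(T):=\sum_e|e|\sqrt{m_e}.
\]
Both costs are subadditive in $T$. We write $\M(T;U)$ for the cost of
the part of $T$ in a set $U$. If the graph contains a cycle, we can push
flow around it until an edge vanishes, and by concavity one of the two
directions does not increase $\M_\tau$. Hence any flow can be replaced
by a forest with the same divergence and no larger cost.

Let $e(n)$ be the infimum of $\M(T)$ over the flows that take one unit
from the center of each unit cell of $[0,n]^2$ to the center of that
square. Define
\begin{equation}
\kappa:=\inf_{n\ge2}\frac{e(n)}{n^2\log n}.
\label{eq:kappa}
\end{equation}

\begin{lemma}\label{lem:kappa}
We have $1/2\le\kappa\le4/(3\log8)<0.642$.
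\end{lemma}
\noindent
The proof is given in Appendix \ref{app:kappa}.

We can now state the main result. Let $F:=F_1+F_2+F_3+F_4$, where
\[
F_1:=\nu_0L^2,\quad
F_2:=\kappa\sqrt{\frac q\Gamma}\,L^2\log L,\quad
F_3:=\frac{\bar d\,qL^3}{\Delta\Lambda},\quad
F_4:=\frac{qL^2}{R(0)},
\]
and $F_3=0$ if $\Delta=\infty$. The four terms pay for covering the
field, merging the traffic, hauling it with a limited number of
transmitters, and delivering it to the sink.

\begin{theorem}\label{thm:main}
Let $L\to\infty$, and let $q>0$ and $\Delta$ depend on $L$ arbitrarily.
Then $N^*=\Theta(F)$. If $\Delta\to\infty$ or $F/L^2\to\infty$, then
$N^*/F\to1$.
\end{theorem}

Theorem \ref{thm:main} is a consequence of a construction and a
converse. In both, $L\to\infty$ and $q$ depends on $L$ arbitrarily.

\begin{theorem}\label{thm:upper}
For each $\eps>0$ and all large $L$, the following hold.
\begin{itemize}
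\item[(i)] If $\Delta\to\infty$, some placement of at most $(1+\eps)F$
relays supports $q$.
\item[(ii)] If $\Delta$ is a finite constant, some placement of at most
$(1+\eps)F_3+CL^2$ relays supports $q$.
\end{itemize}
In both cases the relays occupy at most $CL^2$ distinct points. The
constant $C$ does not depend on $L$ or $q$.
\end{theorem}

\begin{theorem}\label{thm:lower}
We always have $N^*\ge(1-o(1))F_1$. If $\Delta\to\infty$ or
$F/L^2\to\infty$, then $N^*\ge(1-o(1))F$.
\end{theorem}
\noindent
These theorems are proved in Appendices \ref{app:upper} and
\ref{app:lower}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Every sequence has a subsequence on which $\Delta\to\infty$, or $\Delta$
is constant and $F/L^2\to\infty$, or $\Delta$ is constant and $F/L^2$ is
bounded. Theorems \ref{thm:upper} and \ref{thm:lower} give $N^*/F\to1$
in the first two cases and $N^*=\Theta(L^2)=\Theta(F)$ in the third.
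\end{proof}

The placement in Theorem \ref{thm:upper} (i) has four layers. A
hexagonal pattern collects the traffic. A self-similar tree merges it,
with evenly spread relays along each branch. Straight trunks with hops
of length $t_*$ then carry it to a group of relays at the sink. Only the
choice of the tree involves the unknown value of $\kappa$.

\section{Throughput Limits and Extension}
\label{sec:consequences}

\subsection{Throughput limits of two-dimensional SOWNs}

\begin{corollary}\label{cor:throughput}
Let $L\to\infty$.
\begin{itemize}
\item[(a)] If $N/L^2\to\nu\in(\nu_0,\infty)$ and
$\Delta L^{-1}\log^2L\to\infty$, then
\[
q_{\sup}^*\sim\frac{\Gamma(\nu-\nu_0)^2}{\kappa^2\log^2L}.
\]
\item[(b)] If $N/L^2\to\nu\in(\nu_0,\infty)$, $\Delta\to\infty$, and
$\Delta L^{-1}\log^2L\to0$, then
\[
q_{\sup}^*\sim\frac{\Delta\Lambda(\nu-\nu_0)}{\bar dL}.
\]
\item[(c)] If $\Delta$ is a finite constant and $N/L^2\to\infty$, then
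$q_{\sup}^*\sim\Delta\Lambda N/(\bar dL^3)$.
\end{itemize}
\end{corollary}

\begin{proof}
The function $N^*$ is nondecreasing in $q$. Take $q$ to be $1\pm\eps$
times the claimed value. Then $F\sim F_1+F_2$ in (a), $F\sim F_1+F_3$ in
(b), and $F\sim F_3$ in (c). By Theorem \ref{thm:main}, for large $L$ we
have $N^*<N$ with the minus sign and $N^*>N$ with the plus sign.
\end{proof}

For comparison, suppose that the number of relays in each unit square is
bounded, as in a regular grid of fixed density. Then
$\sum_iR(|x_i|)=O(1)$, so $q=O(L^{-2})$ under every routing. The same
bound holds for the non-uniform grid of \cite{IKK}, whose sink has two
incoming links. In case (a), optimal placement thus gains a factor of
order at least $L^2/\log^2L$ over these designs.

The corollary also tells a designer which property of the channel to
optimize. It is $\Lambda$ when transmitters are scarce and $\Gamma$ when
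they are plentiful. For $R(t)=R_0e^{-Kt}$, these are $R_0/(eK)$ and
$R_0/K^2$.

\subsection{Extension to node failures}

Let $N_\sigma^*$ be the least size of a placement that still supports
$q$ after any $\sigma\ge1$ relays are removed. Links and access
assignments may be changed after the failures.

\begin{corollary}\label{cor:failure}
Let $L\to\infty$, with $q$, $\Delta$, and $\sigma\ge1$ depending on $L$
arbitrarily. Then $N_\sigma^*=\Theta(F+\sigma L^2)$. If
$\sigma L^2=o(F)$, then $N_\sigma^*/F\to1$.
\end{corollary}

\begin{proof}
Every point of the field farther than $r$ from the sink needs $\sigma+1$
relays within distance $r$. Hence
$\pi r^2N_\sigma^*\ge(\sigma+1)(L^2-\pi r^2)$, and clearly
$N_\sigma^*\ge N^*$. For the upper bounds, pass to a subsequence covered
by Theorem \ref{thm:upper} and add $\sigma$ spare relays at each
occupied point. A failed relay is replaced by a spare at the same point.
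This costs at most $C\sigma L^2$ relays. Finally, $\sigma L^2=o(F)$
implies $F/L^2\to\infty$, so the sharp form of Theorem \ref{thm:main}
applies.
\end{proof}

For example, when $q$ is fixed and $\Delta=\infty$, tolerance of
$o(\log L)$ failures is free to first order. A failed link can be
handled in the same way, by replacing its transmitting relay.

\section{Conclusions}
\label{sec:conclusions}

We studied planar SOWNs with non-interfering links, free placement, and
free routing. The minimum number of relays always has the order of the
four-term sum (\ref{eq:law}), and it is asymptotically equal to that sum
when the number of transmitters or the relay density grows. This gave
sharp throughput limits and the order of the cost of failure tolerance.

Three questions remain. We have bounded $\kappa$ but not evaluated it.
When both $\Delta$ and $N^*/L^2$ are bounded, we have only the order of
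$N^*$; there the same relay can serve both coverage and transport, and
we do not expect the terms to add. Lastly, our converse uses compactness
and gives no rate of convergence.

\appendix

\section{Proof of Lemma \ref{lem:kappa}}
\label{app:kappa}

We begin with the lower bound. Let $T$ be admissible for $e(n)$. We may
assume that it is a tree, so multiplicities do not decrease toward the
root. Let $T_m$ consist of the root and the edges with $m_e\ge m$. It is
connected; let $\ell(m)$ be its length, and put
$w(m):=\sum_{m_e<m}m_e|e|$. Both
$\int_0^\infty\ell(m)(2\sqrt m)^{-1}\dd m$ and
$\int_0^\infty w(m)(2m^{3/2})^{-1}\dd m$ equal $\M(T)$. Hence
\begin{equation}
\M(T)=\int_0^\infty\Bigl(\ell(m)\sqrt m+\frac{w(m)}{\sqrt m}\Bigr)
\frac{\dd m}{4m}.
\label{eq:layer}
\end{equation}
The quantity $w(m)$ is the total distance that the sources travel before
reaching $T_m$. The $t$-neighborhood of a tree of length $\ell$ has area
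at most $2\ell t+\pi t^2$. So at most $2\ell(m)(t+1)+\pi(t+1)^2$ sources
lie within distance $t$ of $T_m$. Integrating the number of remaining
sources over $0\le t\le\sqrt m-1$ gives, for $m\ge1$,
\[
w(m)\ge n^2(\sqrt m-1)-\ell(m)m-\tfrac\pi3m^{3/2}.
\]
The bracket in (\ref{eq:layer}) is thus at least
$n^2-n^2/\sqrt m-\pi m/3$. Integrating over $[1,n^2]$ yields
$e(n)\ge\frac12n^2\log n-n^2$.

Applying one flow at $j$ successive scales shows that
$e(n^j)/n^{2j}\le j\,e(n)/n^2$. Therefore
$e(n)/n^2\ge\frac12\log n-1/j$ for every $j$, and $\kappa\ge1/2$.

For the upper bound, drain an $a\times4a$ rectangle to the midpoint of a
short side as follows. Draw a spine along the long axis. Cut each half
into $32$ rectangles of size $(a/8)\times(a/2)$ with a short side on the
spine, and drain these to the spine recursively. At distance $t$ from
its far end, the spine carries $at$ rounded to the nearest multiple of
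$a^2/8$. By concavity of the square root, it costs at most
$\int_0^{4a}\sqrt{at}\,\dd t=\frac43\cdot4a^2$. Each level of the
recursion thus costs at most $4/3$ per unit area.

For $n=4\cdot8^j$, split $[0,n]^2$ into four such rectangles and recurse
$j$ times. Draining the final $1\times4$ rectangles and joining the four
outlets to the center cost $O(n^2)$. Hence
$e(n)\le\frac43jn^2+O(n^2)$, and $\kappa\le4/(3\log8)$. \qed

\section{Proof of Theorem \ref{thm:upper}}
\label{app:upper}

It suffices to prove the bounds with $O(\eps)$ in place of $\eps$. In
both parts we serve all squares of a grid of side $\theta L$ that meet
$\Omega_L$, and call them \textit{districts}. The surplus traffic can be
deleted afterward. If $\theta$ is small, the districts have total area
$A\le(1+\eps)L^2$, and for any choice of one point $c$ in each district,
\begin{equation}
\sum_c|c|(\theta L)^2\le(\bar d+\eps)L^3.
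\label{eq:districts}
\end{equation}

\subsection*{Part (i)}

We use \textit{sites}: a site $a$ is a group of $k_a$ relays at one
point, which share their load equally.

\begin{lemma}\label{lem:groups}
Flows $G(a,b)$ between sites can be realized by links, with equal loads
within each site, if
\begin{equation}
G(a,b)\le k_ak_bR(|a-b|),\qquad
\sum_{b:\,G(a,b)>0}\Bigl(\frac{G(a,b)}{k_aR(|a-b|)}
+\frac{k_b}{k_a}+2\Bigr)\le\Delta.
\label{eq:groups}
\end{equation}
\end{lemma}

\begin{proof}
Put $\beta:=G(a,b)/(k_ak_bR(|a-b|))\le1$. Cut a circle of length one
into $k_a$ equal arcs $I_i$, and also into $k_b$ equal arcs $J_j$. Let
$U$ be uniform on the circle, and let $U'$ be $U$ shifted by an
independent amount uniform on $[0,\beta]$. Set
$f_{ij}:=G(a,b)\Pr(U\in I_i,\,U'\in J_j)$. Both marginals are uniform.
The joint density is at most $1/\beta$, so $f_{ij}\le R(|a-b|)$. For
each $i$, at most $\beta k_b+k_b/k_a+2$ of the $f_{ij}$ are positive.
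\end{proof}

Let $\psi(m):=1+\sqrt m+m/\Delta$. A \textit{hub for flow $m$} is a site
of $\lceil H'\psi(m)\rceil$ relays, where $H'\ge1$ is a constant fixed
below. We use two kinds of trunk to carry a flow $m$ between hubs at
distance $\ell$.

\textit{Dense trunks.} Choose $\eta>0$ and an integer $p$ such that
$\gamma:=\sum_{j=1}^pjR(j\eta)\ge\Gamma/((1+\eps)\eta)^2$. This is
possible because $\eta^2\gamma$ is a Riemann sum for $\Gamma$. Put sites
$1,\ldots,\lfloor\ell/\eta\rfloor$ along the segment at spacing $\eta$.
Let all smaller indices denote the first hub and all larger indices the
second. Index $i$ sends $mR(j\eta)/\gamma$ to index $i+j$ for
$1\le j\le p$, and flows within a hub are ignored. Every gap is crossed
by the total flow $m$, and every link has length at most $p\eta$. Give
each site $\lceil\sqrt{m/\gamma}+Hm/\Delta\rceil$ relays, where
$H:=2p/R(p\eta)$. Excluding the hubs, the trunk uses at most
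\begin{equation}
\ell\bigl[(1+\eps)\sqrt{m/\Gamma}+C(1+m/\Delta)\bigr]
\label{eq:dense}
\end{equation}
relays.

\textit{Long-haul trunks.} Put $\lfloor\ell/t_*\rfloor$ sites at spacing
$t_*$, each sending $m$ to the next. Give each site
$\lceil\sqrt{m/R(t_*)}+(1+\eps)m/(\Delta R(t_*))\rceil$ relays. The
trunk uses at most
\begin{equation}
\ell\bigl[(1+\eps)m/(\Delta\Lambda)+C(1+\sqrt m)\bigr]
\label{eq:haul}
\end{equation}
relays.

In both kinds, links between trunk sites satisfy the first condition in
(\ref{eq:groups}). At a trunk site, the terms $G(a,b)/(k_aR(|a-b|))$ sum
to at most $\Delta/2$ and $\Delta/(1+\eps)$, respectively. Every site
has at least a constant times $\psi(m)$ relays.

\textit{The merging layer.} Fix $n\ge2$ and a tree $T_0$, admissible for
$e(n)$, with $\M(T_0)\le(\kappa+\eps)n^2\log n$. Given a constant
$B\ge1$, subdivide the districts into nested squares of sides
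$s_j=s_0n^j$ ($0\le j\le J$), with $s_J=\theta L$ and $B\le s_0<nB$.
Then $J\log n\le\log L$. In each square of side $s_j$, $j\ge1$, place a
copy of $T_0$ with lengths multiplied by $s_{j-1}$ and flows multiplied
by $qs_{j-1}^2$. Put a hub for flow $qs_j^2$ at each vertex and a dense
trunk on each edge. The root hub of a copy passes its traffic directly
to the source hub of the next level at the same point.

Choose $H'$, depending only on $R$, $\eta$, $p$, and $T_0$, so large
that two things hold. First, links between a hub and a trunk site or
another hub satisfy the first condition in (\ref{eq:groups}). Second,
the terms $G(a,b)/(k_aR(|a-b|))$ at each hub sum to at most $\Delta/2$.
This is possible because these links have bounded length and a hub sends
to a bounded number of sites.

By (\ref{eq:dense}), a square of side $s_j$ uses at most
$(1+\eps)(\kappa+\eps)\sqrt{q/\Gamma}\,s_j^2\log n
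+C(s_j+\sqrt q\,s_j+qs_j^3/\Delta)$ relays. The layer therefore uses at
most
\[
(1+O(\eps))F_2+CL^2\bigl(1/B+\sqrt q+\theta qL/\Delta\bigr)
\]
relays, where $C$ does not depend on $B$ or $\theta$. Take $B$ large and
$\theta$ small. The last term is then at most
$\eps F_1+o(F_2)+\eps F_3$.

\textit{The access layer.} For large $B$, each square of side $s_0$ is
covered by at most $(1+\eps)\nu_0s_0^2$ discs of radius $r$ centered in
the square. At each center put a site of
$\lceil H''(\sqrt q+q/\Delta)\rceil$ relays. It sends its traffic, at
most $qs_0^2$, directly to the source hub at the center of the square.
For a large constant $H''$, the first condition in (\ref{eq:groups})
holds and $G(a,b)/(k_aR(|a-b|))\le\Delta/2$. This layer uses
$(1+O(\eps))F_1+o(F_2+F_3)$ relays.

\textit{The last two layers.} Join the root hub of each district by a
long-haul trunk to a hub for flow $qA$ at the origin. By
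(\ref{eq:districts}) and (\ref{eq:haul}), these trunks and this hub use
$(1+O(\eps))F_3+o(F)$ relays. The hub feeds a final site of
$\lceil qA/R(0)\rceil\le(1+\eps)F_4+1$ relays at the origin, each with
one link to the sink. For this feed, the first condition in
(\ref{eq:groups}) is clear. The sum in the second is at most
$2\Delta/(H'R(0))+3$, which is at most $\Delta$ if $H'$ was chosen large
enough.

At all other sites, the terms $k_b/k_a+2$ sum to a constant independent
of $L$ and $q$, because the flows that determine the sizes of adjacent
sites are within a constant factor of each other. Since
$\Delta\to\infty$, (\ref{eq:groups}) holds everywhere for large $L$. The
total number of relays is $(1+O(\eps))F$. The number of sites is
$O(L^2+\sum_jL^2/s_j)=O(L^2)$.

\subsection*{Part (ii)}

Let $R_*:=R(t_*)$. Divide the districts into $O(L^2)$ equal square cells
of side at most $\min(r,t_*)$. In each district, order the cells along a
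path through adjacent cells. Cut the traffic, in this order, into
parcels of rate $R_*$, splitting the traffic of a cell when necessary.
The last parcel may be smaller.

Each parcel gets its own chain of relays at cell centers. The chain
visits the cells that contribute to the parcel and then runs through
$O(\theta L)$ cells to the center $c$ of the first cell of the district.
There are $qA/R_*+O(\theta^{-2})$ parcels. Hence the chains use at most
$CL^2+\eps F_3$ relays if $\theta$ is small and $L$ is large.

At $c$, form batches of at most $\Delta^2$ parcels. Deliver a batch to a
group of $\Delta$ relays, with at most $\Delta$ parcels per relay.
Forward it to the origin through groups of $\Delta$ relays at spacing at
most $t_*$, each relay splitting its load equally among the next group.
Every link carries at most $R_*$. At the origin, spread the batch over
$\Delta^2$ further relays, each linked to the sink.

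A batch uses $\Delta|c|/t_*+O(1)$ relays, and a district has at most
$q(\theta L)^2/(\Delta^2R_*)+1$ batches. By (\ref{eq:districts}), the
batches use $(1+O(\eps))F_3+O(L)$ relays in total. Batches from one
district can use the same points, so $O(L^2)$ points are occupied. \qed

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

Fix a small $\eps>0$. Constants in $O(\eps)$ depend only on $R$, $r$,
and $\Omega$. The letter $C$ denotes constants that may depend on all
fixed parameters, but not on $L$.

Extend $R$ to negative arguments by its tangent at $0$, and put
$\tR(t):=R(t-2\eta)$ for $t\ge0$. This function satisfies Assumption
\ref{ass:R}. Choose $\eta\le\eps r$ so small that
$\tG:=\int_0^\infty t\tR(t)\,\dd t\le(1+\eps)\Gamma$. The tail condition
gives
\[
C_0:=\sum_{v\in\eta\mathbb Z^2}|v|\sqrt{\tR(|v|)}<\infty.
\]
Next choose $D\ge\eta$ such that $R(D)\le\eps R(0)$,
$tR(t)\le\eps\Lambda$ for $t\ge D$, and
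\begin{equation}
\sum_{v\in\eta\mathbb Z^2,\ |v|>D}\frac{3|v|}\eta
\sqrt{\frac{\tR(|v|)}{\tR(\eta)}}\le\eps.
\label{eq:tail}
\end{equation}
In this appendix, a \textit{cell} is a half-open square of side $\eta$
centered at a point of $\eta\mathbb Z^2$.

Consider a network of $N=N^*$ relays that supports $q$. We may assume
$N\le F$. Passing to a subsequence, assume that each $F_i/F$ converges,
and call term $i$ \textit{active} if the limit is positive. For each
active term we find a set $X_i$ of relays with
$|X_i|\ge F_i-O(\eps)F$. We then show that these sets are almost
disjoint.

\subsection*{The four sets}

\textit{Coverage.} Let $X_1$ contain one relay from each cell that
contains a relay. The discs of radius $r+2\eta$ around $X_1$ and the
sink cover $\Omega_L$. Kershner's theorem \cite{Kershner} states that
the least number of discs of a fixed radius $r'$ that cover $\Omega_L$
is asymptotic to $2L^2/(\sqrt{27}\,r'^2)$. Hence
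$|X_1|\ge(1-O(\eps))F_1$. This also proves the first claim of the
theorem.

\textit{Delivery.} Let $X_4$ be the set of relays within distance $D$ of
the sink. Each relay has at most one link to the sink, so
$qL^2\le q\pi r^2+R(0)|X_4|+\eps R(0)N$. Hence
$|X_4|\ge F_4-O(\eps)F$.

\textit{Hauling.} Let $X_3$ be the set of relays outside $X_4$ that have
at least $\eps\Delta$ nodes within distance $D$. It is empty if
$\Delta=\infty$. For finite $\Delta$, put $V(x):=(|x|-D)_+$. Flow
conservation gives
\[
\sum_{i,j}f_{ij}\bigl(V(x_i)-V(x_j)\bigr)=\sum_i\rho_iV(x_i)
\ge q\bigl(\bar dL^3-(r+D)L^2\bigr).
\]
A relay $i$ contributes at most $\Delta\Lambda$ to the left side. It
contributes at most $0$ if it is in $X_4$, and at most
$2\eps\Delta\Lambda$ if it is outside $X_3\cup X_4$. Hence
$|X_3|\ge F_3-O(\eps)F$. Each node is within distance $D$ of a bounded
number of cells, so $X_3$ meets at most $CN/\Delta$ cells.

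\textit{Merging.} Suppose that term 2 is active, so $F\le CF_2$. Let
$\mathcal E$ be the set of cells that meet $X_3$, $X_4$, or the sink.
From $F_1\le CF_2$ and $1/\Delta\le CF_2/(qL^3)$ we get
\begin{equation}
N\le CF_2,\qquad \sqrt q\ge\frac1{C\log L},\qquad
|\mathcal E|\le CL\log^2L.
\label{eq:regime}
\end{equation}

\begin{lemma}\label{lem:key}
Under (\ref{eq:regime}), there is a set $X_2$ of relays that meets only
$o(F)$ cells, meets no cell of $\mathcal E$, and satisfies
$|X_2|\ge F_2-O(\eps)F$.
\end{lemma}

Assume this lemma for the moment. The sets $X_2$, $X_3$, and $X_4$ are
disjoint. If term 1 is active, then $F/L^2$ is bounded, so
$\Delta\to\infty$ by hypothesis. The other three sets then meet $o(F)$
cells and contain only $o(F)$ relays of $X_1$. Summing over the active
terms gives $N\ge(1-O(\eps))F$, which proves the theorem.

\subsection*{Two lemmas on flows}

A \textit{mesh} consists of finitely many weights $k_a>0$ at points
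$a\in\eta\mathbb Z^2$ and flows
$0\le G(a,b)\le k_ak_b\tR(|a-b|)$ that vanish for $|a-b|>D$. The weights
need not be integers. The mesh defines a polygonal flow $T$, in which
the segment from $a$ to $b$ carries $G(a,b)$. Let $W(U)$ be the total
weight within distance $D$ of a set $U$. Since
$\sqrt{k_ak_b}\le(k_a+k_b)/2$, we have
\begin{equation}
\M(T;U)\le C_0W(U).
\label{eq:crude}
\end{equation}
The next lemma improves $C_0$ to the sharp constant, after a local
change of the flow. It is proved in Appendix \ref{app:block}.

\begin{lemma}\label{lem:block}
Fix $\delta\in(0,1/2)$. The following holds for all large $B$ and all
meshes. Let $Q$ be an open axis-parallel square of side $B$ in which $T$
has zero divergence. Let $Q^\delta$ be the set of points of $Q$ within
distance $\delta B$ of $\partial Q$. Then there is a polygonal flow
$T'$, equal to $T$ outside $Q$ and with the same divergence, such that
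\[
\M(T';Q)\le\bigl(\sqrt{\tG}+2\delta\bigr)W(Q)+\M(T;Q^\delta).
\]
\end{lemma}

We also need a lower bound that discounts very small and very large
flows. Put
\[
m_-:=qL^{2\eps},\quad m_+:=qL^{2-2\eps},\quad
\tau(m):=\min\bigl\{m/\sqrt{m_-},\ \sqrt m,\ \sqrt{m_+}\bigr\}.
\]
The function $\tau$ is concave, and $\tau(m)=\sqrt m$ on $[m_-,m_+]$.

\begin{lemma}\label{lem:window}
Fix $B$, and tile the plane by a grid of squares $P$ of side $B$. Let
$T'$ be a polygonal flow that takes $q|P\cap\Omega_L|$ from the center
of each $P$ to the origin. Then, for large $L$,
$\M_\tau(T')\ge(\kappa-O(\eps))\sqrt q\,L^2\log L$.
\end{lemma}

\begin{proof}
Let $g$ be the power of two for which $s:=gB$ lies in
$[L^\eps,2L^\eps)$, and put $n:=\lfloor L^{1-\eps}/s\rfloor$. Group the
tiles into squares of side $s$, and group these into squares $S$ of side
$ns$. Keep the closed squares $S$ that lie in $\Omega_L$ and avoid the
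origin. Their total area is $(1-o(1))L^2$.

In each square of side $s$ inside a kept $S$, add a quadtree flow that
sends $qB^2$ from its center to the center of each of its tiles. This
costs $O(\sqrt q\,s^2\log g)$ per square, and
$O(\eps)\sqrt q\,L^2\log L$ in total. In the resulting flow $T''$, each
kept $S$ has $n^2$ sources of size $qs^2$, and the origin is still the
only sink.

Decompose $T''$ into paths and cycles that respect the orientations of
its edges. For a kept $S$, retain the paths that start in $S$, up to
their first visit to $\partial S$. Their sum is dominated by the part of
$T''$ in the interior of $S$. Continue them along $\partial S$ and a
diagonal to the center of $S$, at a cost of at most $5\sqrt q\,(ns)^2$.
Now replace this flow by a tree of no larger $\M_\tau$-cost. Every
multiplicity of the tree lies in $[qs^2,qn^2s^2]\subset[m_-,m_+]$. By
scaling and (\ref{eq:kappa}), its cost is at least
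\[
\sqrt q\,s^2e(n)\ge\kappa\sqrt q\,(ns)^2\log n.
\]
Sum over $S$ and use $\log n=(1-2\eps)\log L+O(1)$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:key}}

\noindent\textbf{Step 1. Forming a mesh.}
Move every node, including the sink, to the center of its cell. Let
$k_a$ be the number of nodes at $a$, and let $G(a,b)$ be the total flow
from $a$ to $b\ne a$. Distances change by less than $2\eta$, so
$G(a,b)\le k_ak_b\tR(|a-b|)$.

An extra flow $m$ can be carried along a nearest-neighbor lattice path
by adding the weight $\sqrt{m/\tR(\eta)}$ at each of its vertices. We
call this a \textit{wire}. Replace each flow with $|a-b|>D$ by a wire
along a shortest lattice path. By (\ref{eq:tail}), the added weight is
at most $\eps(N+1)$. We now have a mesh.

\smallskip
\noindent\textbf{Step 2. Choosing blocks.}
Put $\delta:=\eps/(1+C_0)$. Choose a multiple $B\ge D/\delta$ of $\eta$
for which Lemma \ref{lem:block} holds. Take a square grid of side $B$
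with vertices in $\eta\mathbb Z^2$, and call its open squares
\textit{blocks}. By averaging over shifts, we can ensure that at most a
fraction $10\delta$ of the weight lies within distance $2\delta B$ of
the grid lines.

For each grid vertex $p$, let $P$ be the square of side $B$ centered at
$p$. The traffic of $P$ enters the mesh at a bounded number of lattice
points, all at a bounded distance from $p$. Inject it at $p$ instead,
and add wires from $p$ to those points. The added weight is at most
$C\sqrt q\,L^2=o(F)$. The flow $T$ of the new mesh has the divergence
required in Lemma \ref{lem:window}, and the total weight is $O(F)$.

\smallskip
\noindent\textbf{Step 3. Classifying blocks.}
Call a block \textit{exceptional} if its closure meets a cell of
$\mathcal E$. Call any other block $Q$ \textit{sparse} if $W(Q)<\log L$,
and \textit{busy} otherwise. Let $X_2$ be the set of relays that were
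moved to points of busy blocks. It meets no cell of $\mathcal E$. Since
$\sum_QW(Q)=O(F)$, there are $O(F/\log L)$ busy blocks, so $X_2$ meets
$o(F)$ cells.

A weight farther than $D$ from the grid lines counts only toward its own
block, and any weight counts toward at most four blocks. Hence
\[
\sum_{Q\text{ busy}}W(Q)\le|X_2|+O(\eps)F.
\]
Apply Lemma \ref{lem:block} in every busy block, and call the result
$T'$. By (\ref{eq:crude}) and the choice of the grid, the part of $T$
within distance $\delta B$ of the grid lines costs at most
$O(C_0\delta)F+o(F)=O(\eps)F$. So the part of $T'$ in the busy blocks
and on the grid lines has $\M$-cost at most
$\sqrt\Gamma\,|X_2|+O(\eps)F$.

\smallskip
\noindent\textbf{Step 4. The remaining blocks.}
In a sparse block $Q$, the sum of length times multiplicity is at most
$D\tR(0)W(Q)^2\le CW(Q)\log L$. By (\ref{eq:regime}), the sparse blocks
contribute at most $CF\log L/\sqrt{m_-}=o(F)$ to $\M_\tau(T')$.

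In an exceptional block, the support of $T$ has length at most $C$. By
(\ref{eq:regime}), these blocks contribute at most
\[
C|\mathcal E|\sqrt{m_+}\le C\sqrt q\,L^{2-\eps}\log^2L=o(F).
\]
Therefore $\M_\tau(T')\le\sqrt\Gamma\,|X_2|+O(\eps)F$. Lemma
\ref{lem:window} now gives $|X_2|\ge F_2-O(\eps)F$. \qed

\section{Proof of Lemma \ref{lem:block}}
\label{app:block}

Call a function on a square a \textit{step function} if it is locally
constant outside finitely many segments. For a function $u$ of bounded
variation, let $J_u$ be its jump set, let $[u]$ be its jump, and put
$\mathcal J(u):=\int_{J_u}|[u]|^{1/2}\,\dd\mathcal H^1$. We use three
published results on the open unit square.

\begin{itemize}
\item[(A)] \cite[Theorems 4.7 and 4.8]{AFP}. A uniformly bounded
sequence of step functions with bounded $\mathcal J$ has a subsequence
converging in $L^1$ to a function $u$ of bounded variation whose
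derivative is concentrated on $J_u$.
\item[(B)] \cite[Theorem 2.56]{AFP}. If a finite measure $\mu$ satisfies
$\limsup_{s\to0}\mu(B_s(x))/(2s)\ge t$ at every point $x$ of a Borel
set, then $\mu\ge t\mathcal H^1$ on that set. Here $B_s(x)$ is the disc
of radius $s$ around $x$.
\item[(C)] \cite{BCG}. A function $u$ of bounded variation with finitely
many values is an $L^1$ limit of step functions $v_j$ with
$\mathcal J(v_j)\to\mathcal J(u)$.
\end{itemize}

Write $W:=W(Q)$. If $W=0$, there is nothing to prove. Since $T$ has zero
divergence in $Q$, it has a stream function there. This is a step
function $u$ such that $u(z')-u(z)$ is the net flow across the segment
from $z$ to $z'$. Conversely, every step function defines a polygonal
flow with zero divergence in $Q$, of cost $\mathcal J$. We claim that,
for large $B$, some step function $v$ on $Q$ satisfies
\begin{equation}
\mathcal J(v)\le\bigl(\sqrt{\tG}+\delta\bigr)W,\qquad
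\int_Q|u-v|^{1/2}\le\delta^2BW.
\label{eq:claim}
\end{equation}
This claim implies the lemma. By averaging, there is a concentric square
$Q'$ with $\partial Q'\subset Q^\delta$ and
$\int_{\partial Q'}|u-v|^{1/2}\,\dd\mathcal H^1\le\delta W$. We may
choose it so that $\partial Q'$ overlaps no jump segment of $u$ or $v$.
Let $T'$ have the stream function $v$ in $Q'$ and $u$ in
$Q\setminus Q'$.

Suppose that (\ref{eq:claim}) fails for a sequence of meshes and squares
with sides $B_j\to\infty$ and weights $W_j$.

\smallskip
\noindent\textbf{Step 1. Compactness.}
Map the squares to the unit square. Multiply the stream functions by
$(B_j/W_j)^2$ and subtract their medians, obtaining $u_j$. Divide the
weights within distance $D$ of the original squares by $W_j$, obtaining
probability measures $\mu_j$. By (\ref{eq:crude}),
$\mathcal J(u_j)\le C_0$. To reach a contradiction, it suffices to find
a step function $v$ such that
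\begin{equation}
\mathcal J(v)\le\sqrt{\tG}+\delta,\qquad
\int|u_j-v|^{1/2}\le\delta^2\quad\text{for some }j.
\label{eq:goal}
\end{equation}

The function $\operatorname{sgn}(u_j)|u_j|^{1/2}$ has median zero and
total variation at most $\sqrt2\,C_0$. The Sobolev--Poincar\'e
inequality bounds its $L^2$ norm, so $\int|u_j|\le C$. Let $\hat u_j$ be
$u_j$ truncated to $[-Y,Y]$. For a large constant $Y$,
\[
\int|u_j-\hat u_j|^{1/2}\le C/\sqrt Y\le\delta^2/2.
\]
By (A), along a subsequence $\hat u_j\to\hat u$ in $L^1$, and the
derivative of $\hat u$ is concentrated on $J_{\hat u}$. We may also
assume that $\mu_j$ converges weakly to a probability measure $\mu$.

\smallskip
\noindent\textbf{Step 2. The bound $\mathcal J(\hat u)\le\sqrt{\tG}$.}
Let $x\in J_{\hat u}$ have one-sided limits $u^\pm$, and put
$m:=|u^+-u^-|$. Fix a small $\theta>0$. Consider the rectangle centered
at $x$ with side $2s$ tangent to the jump and side $2\theta s$ normal to
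it.

By the definition of a jump point and the $L^1$ convergence, the
following holds for small $s$ and then large $j$. On the two halves of
the rectangle, $\hat u_j$ differs from the respective value $u^\pm$ by
more than $\theta m$ only on a set of area at most $2\theta^2s^2$. Hence
there is a set of tangential coordinates $t$, of measure at least
$2s(1-\theta)$, for which the normal segment at $t$ contains points
$z^\pm$ off the jump segments with
\[
|u_j(z^+)-u_j(z^-)|\ge|\hat u_j(z^+)-\hat u_j(z^-)|\ge(1-2\theta)m.
\]

Return to the original scale. A net flow of at least
$(1-2\theta)m(W_j/B_j)^2$ crosses each of these segments. It is carried
by links whose endpoints are within distance $D$ of the rectangle.
Project the weights at all such points onto the tangent line. Projection
does not increase distances. So, except for finitely many $t$, this flow
is at most the cut function $c(t)$ of the projected weights, formed with
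$\tR$. By Lemma \ref{lem:line}, the projected weights sum to at least
\[
2s(1-\theta)B_j\cdot\frac{W_j}{B_j}\sqrt{(1-2\theta)m/\tG}.
\]

After rescaling, these weights lie in the closed disc of radius
$(1+\theta)s$ around $x$ when $j$ is large. Letting $j\to\infty$ gives
\[
\mu\bigl(\overline{B_{(1+\theta)s}(x)}\bigr)
\ge2s(1-\theta)\sqrt{(1-2\theta)m/\tG}.
\]
Now let $s\to0$ and then $\theta\to0$. The density of $\mu$ in (B) is at
least $(|[\hat u](x)|/\tG)^{1/2}$ at every $x\in J_{\hat u}$. Applying
(B) to the level sets of $|[\hat u]|$ and using that $\mu$ has mass one,
we obtain $\mathcal J(\hat u)\le\sqrt{\tG}$.

\smallskip
\noindent\textbf{Step 3. Approximation.}
For $h>0$ and $\xi$ uniform on $[0,1)$, put
$u_\xi:=h\lfloor\hat u/h+\xi\rfloor$. This function takes finitely many
values and is within $h$ of $\hat u$. The derivative of $\hat u$ is
concentrated on $J_{\hat u}$. So, by the coarea formula, for almost
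every $\xi$ the function $u_\xi$ has bounded variation and its jump set
lies in $J_{\hat u}$ up to an $\mathcal H^1$-null set.

At each point of $J_{\hat u}$, the mean of $|[u_\xi]|$ over $\xi$ is
$|[\hat u]|$. Jensen's inequality therefore gives a $\xi$ with
$\mathcal J(u_\xi)\le\mathcal J(\hat u)$. Taking $h$ small and applying
(C), we find a step function $v$ with
$\mathcal J(v)\le\sqrt{\tG}+\delta$ and
$\|\hat u-v\|_{L^1}<\delta^4/4$. For large $j$,
\[
\int|u_j-v|^{1/2}\le\delta^2/2+\|\hat u_j-v\|_{L^1}^{1/2}\le\delta^2.
\]
This is (\ref{eq:goal}), and the contradiction proves the lemma. \qed

\end{document}
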